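# Short-Term Wins Can Lead Anywhere: Repeated Policy Launches with Softer Surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A soft surrogate predicts the long-term value of a new policy from a trial of $h$ steps, using a regression fitted to long trajectories of the incumbent policy. An adopted policy becomes the next incumbent and supplies the next regression. Which policies can this process reach? We show that it can reach all of them. With at least three states and any window shorter than the horizon, every positive transition kernel can be turned into every other by arbitrarily small changes, each with a positive predicted gain. With at least four states, one novel action generically suffices to connect almost all policies. With at least $h+3$ states, examining every shorter window and every patient subgroup does not help, and this threshold is tight up to one state. Finally, under mixing time $T$, the worst-case loss of average reward over $N$ launches is $\Theta(\min\{1,NT/h\})$, whereas a surrogate that is never refitted loses $O(T/h)$.

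## 1 Introduction

A policy that uses a novel action has to be tried before it can be evaluated, and the trial is often much shorter than the horizon of interest. Nam et al. (2024) bridge this gap by regressing the long-term return on the first $h$ steps of historical trajectories, then averaging the regression over short trajectories of the new policy. The estimate is valid under *soft surrogacy*: given the first $h$ steps, the two policies have equal expected remaining returns. They also propose using it to test whether the new policy beats the old one.

This condition is weaker than classical surrogacy because it concerns only one pair of policies. For the same reason, the regression belongs to one incumbent. Once the new policy is launched, the next comparison calls for a new regression. This raises a question about the whole sequence of decisions: if soft surrogacy holds only approximately, where can a succession of winning policies end up?

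One might expect the damage to be limited by the approximation error, and for a fixed regression it is. To see what refitting changes, consider a biomarker that predicts recovery.

1. A treatment raises the marker and is credited with the predicted recoveries.
2. A second treatment removes the link between marker and recovery.
3. A third lowers the marker at no predicted cost, because the refitted regression now ignores it.
4. A fourth restores the link.

The credit from the first step is never repaid. It can conceal a real loss, and the cycle can then be repeated.

We show that this behavior needs no specially constructed environment. It occurs for every nonconstant reward, initial distribution, discount factor and window $h<H$, and it connects every pair of positive kernels (Theorem 1). It persists with one novel action (Theorem 2) and under a complete subgroup analysis (Theorem 3). We also determine the worst-case rate of loss (Theorem 4). All results concern population quantities, so more data does not remove the effect.

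## 2 Related Work

Surrogate methods go back to Prentice (1989), with surrogate indices developed by Athey et al. (2019) and dynamic versions by Battocchi et al. (2021). Tran et al. (2024) observe that, for a continuing treatment, an index estimates the value of stopping treatment when the window closes. That one comparison can have the wrong sign is known as the surrogate paradox (Chen et al., 2007; VanderWeele, 2013). Zhang et al. (2023) find that individual surrogate-based decisions usually agree with long-term ones. Sigerson et al. (2026) report that indices become outdated and can be gamed, but leave the aggregate effect of many changes outside their scope. We characterize what such a sequence of changes can reach. Bio-creep in non-inferiority trials (Everson-Stewart and Emerson, 2010) is a related decline, though our launches must each show strict superiority.

In reinforcement learning, Skalse et al. (2022) and Karwowski et al. (2023) study fixed proxy rewards. A fixed proxy may order policies wrongly, but its improvements cannot cycle. The closest work is Nota and Thomas (2020). They construct one decision process in which a common policy update is not a gradient, and another in which it approaches the worst policy. Failing to be a gradient does not imply cycles: the field in their first example is a positive multiple of a gradient. We study a different update and rule out every hypersurface that could confine it, for all problem parameters.

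Our conclusion is analogous to the chaos theorems for majority voting (McKelvey, 1976; Schofield, 1978). The link between non-integrability and reachability is due to Carathéodory (1909) and Chow (1939), and the mechanism resembles the path dependence of chained index numbers (Hulten, 1973). We use this classical machinery. The new work is to prove the required global non-integrability for soft surrogates.

## 3 Problem Setting & Notation

Let $\mathcal S$ be a finite state space, $\mu$ an initial distribution (a row vector), and $r:\mathcal S\to[0,1]$ a nonconstant reward (a column vector). Fix a discount $\gamma\in(0,1]$ and integers $1\le h<H$. We identify a stationary policy with the state transition kernel $P$ that it induces, and write

$$v_k^P=\sum_{j=0}^k\gamma^jP^jr,\qquad V(P)=\mu v_H^P .$$

A trajectory $\tau_{0:t}$ records states and rewards through time $t$. The set of kernels with all entries positive is $\mathcal P$. Any two such kernels satisfy the coverage assumption of Nam et al. (2024).

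## 4 Assumptions

We use two alternative descriptions of the policies that may be proposed.

**Assumption 1 (Open-ended novel actions).** Every kernel in $\mathcal P$ is available.

**Assumption 2 (One novel action).** There are two actions, with kernels $P^{\rm old},P^{\rm new}\in\mathcal P$. A policy $\theta\in(0,1)^{\mathcal S}$ takes the new action in state $s$ with probability $\theta_s$, so that

$$P_\theta=P^{\rm old}+\operatorname{diag}(\theta)(P^{\rm new}-P^{\rm old}).$$

We do not assume exact soft surrogacy, under which every predicted gain would be real. However, every pair of policies satisfies it up to the tolerance

$$\eta_h=\sum_{t=h+1}^H\gamma^t .$$

If $\gamma<1$, this is exponentially small in $h$. If $\gamma=1$ and $h=H-1$, it is one step's reward out of $H+1$.

## 5 Estimators

### 5.1 Predicted gain

With incumbent $P$, the population regression of the return on $\tau_{0:t}$ is

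$$f_P(\tau_{0:t})=\sum_{j<t}\gamma^jr(s_j)+\gamma^tv^P_{H-t}(s_t).$$

For a candidate $Q$, the weighted, unweighted and doubly robust estimators of Nam et al. all target $\mathbb E_Qf_P(\tau_{0:h})$. Define the predicted gain and the one-step advantages by

$$\Delta(Q\mid P)=\mathbb E_Qf_P(\tau_{0:h})-V(P),\qquad A_t(Q\mid P)=(Q-P)v^P_{H-1-t}.$$

The recursion $v_k^P=r+\gamma Pv_{k-1}^P$ gives

$$\mathbb E_Q\big[f_P(\tau_{0:t+1})-f_P(\tau_{0:t})\mid\tau_{0:t}\big]=\gamma^{t+1}A_t(Q\mid P)(s_t). \tag{1}$$

Summing yields a truncated form of the performance difference identity (Kakade and Langford, 2002):

$$\Delta(Q\mid P)=\sum_{t<h}\gamma^{t+1}\mu Q^tA_t(Q\mid P). \tag{2}$$

### 5.2 Repeated launches

A launch from $P$ to $Q$ is *approved* if $\Delta(Q\mid P)>0$. Consider a family of chains $P=P_0,P_1,\dots,P_N=P'$ of available policies, one chain for each sufficiently large $N$. We call the family *fine* if, for a constant $C$ independent of $N$,

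$$\left|\frac{P_{i+1}(s,s')}{P_i(s,s')}-1\right|\le \frac CN\quad\text{for all }i,s,s'.$$

Consecutive trajectory density ratios are then $1+O(1/N)$, so each trial has almost no covariate shift.

We say that $P$ **leads to** $P'$ if some fine family has $\Delta(P_{i+1}\mid P_i)\ge c/N$ for all $i$, with $c>0$ independent of $N$. For fixed $N$, a consistent estimator of the gains approves the whole chain with probability tending to one.

For comparison, the *frozen* rule keeps the first regression and requires $\mathbb E_{P_{i+1}}f_{P_0}>\mathbb E_{P_i}f_{P_0}$. These inequalities telescope to $\Delta(P_N\mid P_0)>0$. The frozen rule therefore guarantees $V(P_N)\ge V(P_0)-\eta_h$ for every $N$.

## 6 Theory

With refitting, no such guarantee survives.

**Theorem 1 (Every policy leads to every other).** Under Assumption 1, if $|\mathcal S|\ge3$, then every $P\in\mathcal P$ leads to every $P'\in\mathcal P$. This is false if $|\mathcal S|=2$ and $\mu$ has full support.

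In particular, approved launches can lead from a nearly best policy to a nearly worst one, however small $\eta_h$ is. The proof is in Appendix A.2. The next result removes the freedom to invent actions.

**Theorem 2 (One novel action suffices).** Under Assumption 2, let $|\mathcal S|\ge4$ and let $\mu$ have full support. For Lebesgue almost every $(P^{\rm old},P^{\rm new})$, there is a closed null set $Z\subset(0,1)^{\mathcal S}$ such that $P_\theta$ leads to $P_{\theta'}$ for all $\theta,\theta'\notin Z$.

The proof is in Appendix A.3.

A cautious analyst might also examine shorter windows, and subgroups defined by the initial state or early history. By (1), all these predicted gains are sums of expectations of $A_0,\dots,A_{h-1}$. These vectors can be prescribed, up to scale, along the entire chain.

**Theorem 3 (All windows and all subgroups).** Under Assumption 1, let $|\mathcal S|\ge h+3$. There is a closed null set $Z\subset\mathcal P$ with the following property. For all $P,P'\notin Z$ and all $u_0,\dots,u_{h-1}\in\mathbb R^{\mathcal S}$, some fine family of chains from $P$ to $P'$ satisfies

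$$A_t(P_{i+1}\mid P_i)=\varepsilon_i u_t\qquad(0\le t<h,\ 0\le i<N),$$

where $\varepsilon_i\ge c/N$ for a constant $c>0$.

If $|\mathcal S|\le h+1$, this fails: for almost every $P$, the equations $A_t(Q\mid P)=0$ for $t<h$ force $Q=P$.

The proof is in Appendix A.4. Taking $u_t=\mathbf 1$, every launch appears beneficial in every subgroup at every time in the window. Taking $u_t=0$, the policy changes from $P$ to $P'$ while all these predicted gains are exactly zero.

The policy improvement theorem says that $A_t\ge0$ for *all* $t<H$ implies $V(Q)\ge V(P)$. Theorem 3 with $h=H-1$ shows that omitting only the last of these conditions lets repeated improvement reach almost any policy.

The constants above depend on the problem and the endpoints. Our last result gives explicit rates. Let $J(P)$ be the long-run average reward and $\delta(P)$ the largest total variation distance between two rows of $P$. Put

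$$\mathcal P_T=\Big\{P\in\mathcal P:\sum_{t\ge0}\delta(P^t)\le T\Big\}.$$

For $\gamma=1$ and $P\in\mathcal P_T$, we have $|V(P)-(H+1)J(P)|\le T$.

**Theorem 4 (Rate of loss).** Let $\gamma=1$, and consider chains in $\mathcal P_T$.

1. Under the frozen rule, $J(P_0)-J(P_N)\le 3T/h$ for every $N$.
2. Along $N$ approved launches, $J(P_0)-J(P_N)\le\min\{1,3NT/h\}$.
3. If $2\le T\le1+\min\{h,H-h\}$ and $4$ divides $N$, there is a four-state chain of at most $N$ approved launches that lowers $J$ by at least $\min\{1/4,\ NT/(400h)\}$.

Thus the number of launches needed for a constant loss grows only linearly in the window, even when every policy mixes in a constant number of steps. Parts 1 and 2 are proved in Appendix A.5, and part 3 in the next section.

## 7 An Exactly Solvable Domain

The state is a marker and a reward, $(m_t,r_t)\in\{0,1\}^2$, starting at $(0,0)$. Put $\rho=1-1/(T-1)$. Under the policy $(x,y,z)$, the marker is retained with probability $\rho$ and otherwise redrawn from $\mathrm{Bernoulli}(x)$. Independently, $r_{t+1}\sim\mathrm{Bernoulli}(z+ym_t)$.

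Coupling the markers gives $\delta(P^t)\le\rho^{t-1}$ for $t\ge1$, so $\sum_t\delta(P^t)\le T$. Also $J=z+xy$ and $\mathbb Em_t=x(1-\rho^t)$. The average reward at times $1,\dots,h$ is

$$\phi=z+axy,\qquad a=\frac1h\sum_{t<h}(1-\rho^t)\in[0,1].$$

We use $(x,y,\phi)$ as coordinates. Relative to the incumbent, a candidate $(x',y',\phi')$ changes $\mathbb Em_h$ by $(x'-x)(1-\rho^h)$. The incumbent's regression values each unit of this change at $y\sum_{j<H-h}\rho^j$. Hence

$$\Delta=h(\phi'-\phi)+\kappa y(x'-x),\qquad \kappa=\frac{(1-\rho^h)(1-\rho^{H-h})}{1-\rho}.$$

The conditions on $T$ give $T/6\le(1-e^{-1})^2(T-1)\le\kappa\le h$. Starting from $(x,y)=(\tfrac14,\tfrac14)$, make the following launches.

| Launch | New $(x,y)$ | Change in $\phi$ | Predicted gain |
|---|---|---|---|
| Raise the marker | $(3/4,\,1/4)$ | $-7\kappa/(64h)$ | $\kappa/64$ |
| Remove the link | $(3/4,\,0)$ | $\kappa/(64h)$ | $\kappa/64$ |
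| Lower the marker | $(1/4,\,0)$ | $\kappa/(64h)$ | $\kappa/64$ |
| Restore the link | $(1/4,\,1/4)$ | $\kappa/(64h)$ | $\kappa/64$ |

Each cycle restores $(x,y)$ and lowers both $\phi$ and $J$ by $\kappa/(16h)\ge T/(96h)$. Start at $\phi=5/8$, and stop after $N/4$ cycles or when a cycle ends with $\phi\le3/8$. Throughout, $17/64\le\phi\le5/8$ and $\phi-3/16\le z\le\phi$. Thus $0<z\le z+y<1$, and every kernel lies in $\mathcal P_T$. This proves part 3 of Theorem 4. ∎

## 8 Discussion & Conclusion

A bound on the error of each soft surrogate comparison gives no bound on the outcome of arbitrarily many comparisons. Two simple safeguards restore one. The analyst can freeze the regression, or require the predicted value to exceed the best long-term value of any past incumbent. Either limits the total loss to $\eta_h$, provided the environment remains stable across launches.

Our theorems describe what the approval rule permits. They do not say that typical proposals follow a harmful chain. Theorem 3 concerns surrogate gains only, and an analyst who estimates the new kernel itself has more information. It also relies on the finite horizon, since with an infinite discounted horizon all the $A_t$ coincide. The case $|\mathcal S|=h+2$ of Theorem 3 and the three-state case of Theorem 2 remain open.

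## Appendix A: Theory

### A.1 A reachability lemma

Call a semialgebraic set *thin* if its codimension is at least two. A *hypersurface* is a nonempty smooth submanifold of codimension one, not necessarily closed. We use these standard facts (Bochnak et al., 1998):

- The closure of a thin set is thin and does not disconnect a convex open set.
- A semialgebraic set with empty interior is locally a hypersurface outside a thin set.
- The common zeros of polynomials with no common factor form a thin set.
- Almost every slice of a thin subset of a product is thin.

We also use two theorems about a family of real-analytic vector fields. An *orbit* is the set of points reachable from a given point by composing their flows, forwards or backwards.

- **Nagano (1966).** Each orbit is an immersed submanifold whose tangent spaces are spanned by the fields and their iterated brackets.
- **Chow (1939).** If the fields and their brackets span every tangent space of a connected manifold, there is only one orbit.

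Let $O$ be an open convex polytope and $\alpha=(\alpha_1,\dots,\alpha_m)$ a tuple of 1-forms with polynomial coefficients. Let $Z_0\subset O$ be the set where they are linearly dependent. A *barrier* is a hypersurface in $O\setminus Z_0$ whose tangent space contains $\ker\alpha$ at every point.

**Lemma 1.** Suppose $Z_0$ is thin and there is no barrier. Then there is a closed thin set $Z\subset O$, equal to $Z_0$ if $m=1$, with the following property. For all $p,p'\in O\setminus Z$ and $u\in\mathbb R^m$, there are $c,C>0$ and a compact subset of $O$ that contains, for every large $N$, a sequence $p=p_0,\dots,p_N=p'$ with

$$\|p_{i+1}-p_i\|\le C/N,\qquad \alpha_{p_i}(p_{i+1}-p_i)=\varepsilon_iu,\qquad\varepsilon_i\ge c/N.$$

*Proof.* By Cramer's rule, finitely many polynomial vector fields span $\ker\alpha$ on $O\setminus Z_0$. Let $Z$ consist of $Z_0$ and the points where these fields and their brackets fail to span the tangent space. Then $Z$ is an algebraic subset of $O$. By Nagano's theorem, $Z\setminus Z_0$ is a union of orbits in $O\setminus Z_0$.

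If $Z$ had interior, the bracket span would have constant, deficient rank on some open set. Frobenius' theorem would give a foliation there, and a hypersurface made of leaves would be a barrier. If $Z$ had codimension one, it would be locally a hypersurface made of orbits, again a barrier. Thus $Z$ is thin. When $m=1$, orbits have codimension at most one, so $Z=Z_0$.

Work now in the connected set $O\setminus Z$. Among all compositions

$$\Phi(t)=e^{t_kX_k}\circ\dots\circ e^{t_1X_1}(p)$$

of flows of our fields, choose one, and a point $t$, at which the differential has maximal rank. Locally its image is a submanifold. Every field is tangent to this submanifold, since otherwise appending that field's flow would increase the rank. The brackets are therefore tangent too, and the rank is full. This argument is due to Krener (1974).

Perturb $t$ so that no $t_j$ vanishes. By Chow's theorem, append flows that carry the endpoint to $p'$, and change the signs of the fields to make all times positive. We obtain a composition $\Phi$ that is a submersion at a positive vector $t^*$, with $\Phi(t^*)=p'$.

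Restrict $\Phi$ to a small closed ball about $t^*$, in an affine subspace on which it is a local diffeomorphism. Every continuous $\Psi$ uniformly close enough to this restriction also takes the value $p'$. To see this, apply Brouwer's theorem to $y\mapsto p'+y-\Psi(\Phi^{-1}y)$ on a small closed ball about $p'$.

Choose a smooth field $Y$ with $\alpha(Y)=u$, and replace each $X_j$ by $X_j+\varepsilon Y$ for a small fixed $\varepsilon>0$. Then replace the $j$th flow by $N_j$ Euler steps of size $t_j/N_j$, where $N_j\ge\lfloor N/k\rfloor$ and $\sum_jN_j=N$. Euler's method converges uniformly. So for large $N$ the iterates stay in a fixed compact set, and they end at $p'$ for some $t$ in the ball. Each step has length $O(1/N)$ and $\alpha$-value exactly $(\varepsilon t_j/N_j)u$. ∎

### A.2 Proof of Theorem 1

By (2), uniformly over kernels,

$$\Delta(Q\mid P)=\omega_P(Q-P)+O(\|Q-P\|^2),\qquad \omega_P(X)=\sum_{t<h}\gamma^{t+1}\mu P^tXv^P_{H-1-t}. \tag{3}$$

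Entries are bounded below on compact subsets of $\mathcal P$. By Lemma 1 with $u=1$, it therefore suffices to show that $\omega$ has no zero and no barrier in $\mathcal P$.

**Coordinates.** Let $W=\mathbb R^{\mathcal S}/\mathbb R\mathbf 1$ and $n=\dim W=|\mathcal S|-1$. The dual $W^*$ consists of the row vectors with sum zero. A matrix $P$ with $P\mathbf 1=\mathbf 1$ induces a map $B$ on $W$. With $b=\mu P-\mu$, the correspondence $P\mapsto(b,B)$ is an affine bijection onto $W^*\times\operatorname{End}(W)$.

From now on we regard $r$ and $v_k$ as elements of $W$. Then $r\neq0$, and $v_k=\sum_{j\le k}(\gamma B)^jr$ does not depend on $b$. Writing $S_t=I+B+\dots+B^{t-1}$, with $S_0=0$, we have $\mu P^t=\mu+bS_t$. Hence

$$\omega(\dot b,\dot B)=\sum_{t<h}\gamma^{t+1}(\dot b+bS_t\dot B)v_{H-1-t}. \tag{4}$$

**No zeros.** For $P\in\mathcal P$ and any positive weights $w_t$,

$$\sum_{t<h}w_tv_{H-1-t}\ne0\quad\text{in }W. \tag{5}$$

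Indeed, this vector is $g(B)r$ for a polynomial $g$ with positive nonincreasing coefficients. By the Eneström–Kakeya theorem, such a polynomial has no zero in $|z|<1$. By Perron–Frobenius, all eigenvalues of $B$ lie in that disc. So $g(B)$ is invertible. In particular, $\omega$ is nonzero on $W^*\times\{0\}$.

**No barriers.** By (4), the exterior derivative $\mathrm d\omega$ vanishes on pairs of $b$-directions, and

$$\mathrm d\omega\big((\dot b,0),(0,\dot B)\big)=\dot b\,M_B(\dot B),\qquad M_B(\dot B)=\sum_{t<h}\gamma^{t+1}\big(S_t\dot Bv_{H-1-t}-\partial_{\dot B}v_{H-1-t}\big).$$

At $B=0$ we have $v_k=r$ and $\partial_{\dot B}v_k=\gamma\dot Br$ for $k\ge1$. Since $h<H$, only indices $k\geq1$ occur, and so

$$M_0(\dot B)=\Big(\sum_{t=1}^{h-1}\gamma^{t+1}-\sum_{t=0}^{h-1}\gamma^{t+2}\Big)\dot Br=-\gamma^{h+1}\dot Br. \tag{6}$$

This map has rank $n\ge2$. Hence $Z'=\{B:\operatorname{rank}M_B\le1\}$ is a proper algebraic set. For $B\notin Z'$, the matrix of $\mathrm d\omega$ on four suitable vectors is $\begin{pmatrix}0&I_2\\-I_2&*\end{pmatrix}$, so $\mathrm d\omega$ has rank at least four.

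Suppose $\Sigma$ is a barrier. Then $\omega$, and therefore $\mathrm d\omega$, pulls back to zero on $\Sigma$. An alternating form that vanishes on a hyperplane has rank at most two, so $\Sigma\subset W^*\times Z'$. The projection $\Sigma\to\operatorname{End}(W)$ is thus nowhere a submersion. This forces the hyperplane $T\Sigma=\ker\omega$ to contain $W^*\times\{0\}$, contradicting (5).

**Two states.** Let $p_1,p_2$ be the probabilities of moving to the better state from each of the two states. Then $\omega=a_1\,\mathrm dp_1+a_2\,\mathrm dp_2$ with $a_1,a_2>0$, because $\mu$ has full support and $\sum_{j\le k}(\gamma B)^j>0$ for a scalar $B\in(-1,1)$.

Take $P'$ strictly below $P$ in both coordinates. The maximal integral curve of $\omega=0$ through their midpoint is a decreasing graph, and it separates $P$ from $P'$ in the open square. Suppose $P$ led to $P'$. By (3), for large $N$ the form $\omega$ would be positive along every segment of the polygon $P_0,\dots,P_N$. Such a polygon crosses the curve only upwards, a contradiction. ∎

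### A.3 Proof of Theorem 2

Let $U=P^{\rm new}-P^{\rm old}$ have rows $u_s$. The direction $\partial/\partial\theta_s$ corresponds to $X_s=e_su_s$. For distinct states $i,j,k$, put

$$\Omega_{ijk}(P,U)=(\omega\wedge\mathrm d\omega)_P(X_i,X_j,X_k).$$

This is a polynomial in $P,u_i,u_j,u_k$, where $P\mathbf 1=\mathbf 1$ and $U\mathbf 1=0$.

**Step 1: no $\Omega_{ijk}$ is identically zero.** At $P=\mathbf 1\mu$ we have $b=0$ and $B=0$. With $\kappa_0=\sum_{t<h}\gamma^{t+1}$, equations (4) and (6) give

$$\omega(X)=\kappa_0\,\mu Xr,\qquad \mathrm d\omega(X,Y)=-\gamma^{h+1}\mu(XY-YX)r.$$

If $u_ir=0$ and $u_jr=u_kr=1$, it follows that

$$\Omega_{ijk}=\kappa_0\gamma^{h+1}\mu_i\,u_i(\mu_je_k-\mu_ke_j).$$

We can make this nonzero unless $\mu_je_k-\mu_ke_j\in\operatorname{span}(\mathbf 1,r)$. The vectors $\mu_je_k-\mu_ke_j$ and $\mu_ie_k-\mu_ke_i$ are independent and lie in $\ker\mu$, which meets that span in a line. So the choice succeeds after exchanging $i$ and $j$ if necessary.

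**Step 2: a thin exceptional set.** Let $\psi$ be the greatest common divisor of all the $\Omega_{ijk}$. Since $|\mathcal S|\ge4$, each state is omitted by some triple. Thus $\psi$ involves no row of $U$ and depends only on $P$.

Outside a thin set, $\{\psi=0\}\cap\mathcal P$ is empty or a hypersurface $\Sigma_0$, with conormal $\nu$. By A.2 it contains no barrier. After removing another thin set, we may assume that $\nu_P$ and $\omega_P$ are independent throughout $\Sigma_0$.

Fix $P\in\Sigma_0$, and consider the minors

$$\omega(X_i)\nu(X_j)-\omega(X_j)\nu(X_i),\qquad i\ne j. \tag{7}$$

Write $\omega^i(u)=\omega(e_iu)$ and $\nu^i(u)=\nu(e_iu)$. By (3) and (5), every $\omega^i$ is nonzero. If all the minors vanished for all $U$, we would have $\omega^i\otimes\nu^j=\nu^i\otimes\omega^j$ for all $i\ne j$. Then $\nu^i=\lambda\omega^i$ with a common $\lambda$, contradicting independence.

Consequently, outside a thin set of pairs $(P,U)$ with $P\in\mathcal P$, the following holds: *if all $\Omega_{ijk}$ vanish, then $P\in\Sigma_0$ and some minor in (7) is nonzero.*

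**Step 3: restriction to one environment.** The map $(P^{\rm old},P^{\rm new},\theta)\mapsto(P_\theta,U)$ is a submersion. So for almost every pair of actions, the implication above holds outside a thin set of $\theta$. Fix such a pair.

Suppose $\omega$ pulls back to zero on a hypersurface $\Sigma$ of the cube. Then all $\Omega_{ijk}$ vanish on $\Sigma$. After shrinking $\Sigma$, we have $P_\theta\in\Sigma_0$ and a nonzero minor at each of its points. But $\omega$ and $\nu$ both annihilate the hyperplane $T\Sigma$, so every minor is zero, a contradiction.

Hence the form induced by $\omega$ on the cube has a thin zero set and no barrier. Lemma 1 and (3) finish the proof. ∎

### A.4 Proof of Theorem 3

Let $L=H-h\ge1$. Throughout, $k$ ranges over $L,\dots,H-1$. Put

$$g_k(z)=\sum_{j\le k}(\gamma z)^j,\qquad \mathcal G=\operatorname{span}_k g_k,\qquad E=\operatorname{span}_k v_k\subset W,$$

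so that $\dim\mathcal G=h$ and $v_k=g_k(B)r$. A tangent vector is a linear map $X:W\to\mathbb R^{\mathcal S}$. Consider the forms $\alpha_{s,k}(X)=(Xv_k)(s)$, whose common kernel is $\{X:XE=0\}$. The vector $\alpha_P(Q-P)$ is exactly the array of advantages $A_t(Q\mid P)$, $t<h$. It therefore suffices to verify the hypotheses of Lemma 1 when $n\ge h+2$.

**Step 1: $Z_0$ is thin.** Fix a monic polynomial $q$ of degree $j\in\{1,\dots,n\}$. The maps $B$ for which $r$ has minimal polynomial $q$ form a set of dimension

$$n(j-1)+n(n-j)=n^2-n. \tag{8}$$

Here we choose $Br,\dots,B^{j-1}r$, and then choose $B$ on a complement of $\operatorname{span}(r,\dots,B^{j-1}r)$.

The forms are dependent exactly when $q$ divides a nonzero element of $\mathcal G$. Such divisors form a family of dimension at most $h-1$. Thus $Z_0$ has codimension at least $n-h+1\ge3$.

**Step 2: a necessary condition for a barrier.** The conormal of a barrier has the form $\beta(X)=\sum_ky_kXv_k$, with smoothly varying row vectors $y_k$, not all zero. Since $\beta$ pulls back to zero on the barrier, so does $\mathrm d\beta$. Evaluating on $\ker\alpha$ gives

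$$\sum_ky_k\big(Y\partial_Xv_k-X\partial_Yv_k\big)=0\qquad\text{for all }X,Y\in\ker\alpha. \tag{9}$$

Let $Z_1$ be the set of points outside $Z_0$ at which (9) has a nonzero solution $(y_k)$. It is defined by polynomial rank conditions, and it contains every barrier.

For $g=\sum_ja_jz^j$ and $\xi\in W^*$, define

$$p_{g,\xi}(z)=\sum_{i,j\ge0}a_{i+j+1}(\xi B^jr)z^i.$$

For $w\in\mathbb R^{\mathcal S}$, the derivative of $g(B)r$ in the direction $w\xi$ is $p_{g,\xi}(B)w$, with $w$ taken modulo constants.

Given a nonzero solution of (9), write $\sum_ky_k\otimes g_k=\sum_{i=1}^\sigma y^i\otimes g^i$ with both families linearly independent. Take $X=w\xi$ and $Y=w'\xi'$, where $\xi,\xi'$ annihilate $E$. Then (9) becomes

$$\sum_i(y^iw')\,\xi'p_{g^i,\xi}(B)w=\sum_i(y^iw)\,\xi\, p_{g^i,\xi'}(B)w'.$$

Choosing $w'$ dual to each $y^i$ in turn shows that

$$\xi'p_{g^i,\xi}(B)\in\operatorname{span}(y^1,\dots,y^\sigma)\quad\text{for all }i\text{ and all }\xi,\xi'\text{ annihilating }E. \tag{10}$$

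**Step 3: $Z_1$ has empty interior.** The conditions are polynomial, so it suffices to find one real $B$ outside $Z_0\cup Z_1$, without regard to positivity. Let $R$ be the cyclic shift on a basis $e_0=r,e_1,\dots,e_{n-1}$ of $W$, with indices modulo $n$. Take $B=(s/\gamma)R$.

After rescaling the $y_k$, system (9) is the system for the matrix $R$ and the polynomials $s^{-k}g_k(sz/\gamma)$. These tend to $z^k$ as $s\to\infty$. The limiting vectors $e_L,\dots,e_{H-1}$ are independent, so $\ker\alpha$ converges as well. Having no nonzero solution is an open condition. It is therefore enough to treat $B=R$ and $g_k=z^k$.

Let $\xi$ be the coordinate functional of $e_{L-1}$, so that $\xi R$ is that of $e_{L-2}$. Both annihilate $E$, since $n\ge h+2$. Moreover, $\xi R^jr$ is one if $j\equiv L-1\pmod n$ and zero otherwise. Consequently,

$$p_{z^Lq,\xi}(R)=\lceil L/n\rceil\,q(R)\qquad(\deg q<h).$$

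Suppose (9) has a nonzero solution. Write $g^i=z^Lq^i$ and $\mathcal Q=\operatorname{span}_i q^i$. By (10) with $\xi'=\xi$ and $\xi'=\xi R$, the covectors $\xi q(R)$ for $q\in\mathcal Q+z\mathcal Q$ span at most $\sigma$ dimensions. However, comparing highest degrees gives $\dim(\mathcal Q+z\mathcal Q)\ge\sigma+1$, and $q\mapsto\xi q(R)$ is injective in degrees at most $h<n$. This is a contradiction.

**Step 4: there is no barrier.** Suppose $\Sigma$ is a barrier. By Step 3, after shrinking it we may assume that it coincides locally with $Z_1$. The set $Z_1$ is invariant under changes of $b$, and under conjugation of $B$ by invertible maps fixing $r$. So the conormal of $\Sigma$ annihilates these directions.

In particular, the conormal has the form $\dot B\mapsto\operatorname{tr}(\Gamma\dot B)$ with $\Gamma\ne0$. It annihilates every $\dot B$ with $\dot BE=0$, so

$$\operatorname{range}\Gamma\subset E. \tag{11}$$

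*Case 1: $r$ is cyclic for $B$ somewhere on $\Sigma$.* Shrink $\Sigma$ so that this holds throughout. Conjugation invariance gives $\operatorname{tr}((B\Gamma-\Gamma B)D)=0$ whenever $Dr=0$. Thus $B\Gamma-\Gamma B=r\zeta$ for some $\zeta\in W^*$. Multiplying by $B^j$ and taking traces gives $\zeta B^jr=0$ for all $j$, so $\zeta=0$.

The range of $\Gamma$ is therefore $B$-invariant. By (11), the complexification of $E$ contains an eigenvector of $B$, with eigenvalue $\lambda$ say. If $\chi$ is the characteristic polynomial, this eigenvector is a multiple of $\big(\chi/(z-\lambda)\big)(B)r$. Hence $\chi/(z-\lambda)$ divides a nonzero element of $\mathcal G\otimes\mathbb C$.

Such polynomials $\chi$ lie in a variety of dimension at most $(h-1)+1\le n-2$. The map $B\mapsto\chi$ is a submersion at cyclic matrices. Hence $\Sigma$ lies in a thin set, a contradiction.

*Case 2: $\det(r,Br,\dots,B^{n-1}r)=0$ throughout $\Sigma$.* By (8), we may shrink $\Sigma$ so that $K=\operatorname{span}_{j\geq0}B^jr$ has dimension $n-1$. At one point of $\Sigma$, let $q$ be the minimal polynomial of $r$. Let $y\ne0$ annihilate $K$, so that $yB=\lambda y$ for some $\lambda$.

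Replace the last column of the determinant by $q(B)r$, keeping $q$ fixed, and differentiate. The differential is a nonzero multiple of

$$\dot B\mapsto y\dot B\,q_\lambda(B)r,\qquad q_\lambda(z)=\frac{q(z)-q(\lambda)}{z-\lambda}.$$

This functional is nonzero, since $\deg q_\lambda<\deg q$. So $\Sigma$ locally equals the zero set of the determinant, and (11) gives $q_\lambda(B)r\in E$.

Choose $w\in W$ with $yw=1$ and replace $B$ by $B+twy$. This leaves $B|_K$, $q$ and $E$ unchanged, and changes $\lambda$ to $\lambda+t$. For small $t$ the point stays in $\Sigma$, so $q_{\lambda+t}(B)r\in E$. As $t$ varies, the polynomials $q_{\lambda+t}$ span all polynomials of degree at most $n-2$. Hence $K\subset E$, contradicting $n-1>h$.

Lemma 1 now gives the first assertion.

**The converse.** If $n\le h$, the limiting vectors $e_L,\dots,e_{H-1}$ in Step 3 span $W$. So the $v_k$ span $W$ for some $B$, and hence for almost every $P$. For such $P$, the equations $(Q-P)v_k=0$ imply $Q=P$. ∎

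### A.5 Upper bounds in Theorem 4

For every distribution $\nu$ we have $|\nu P^tr-J(P)|\le\delta(P^t)$. Also, for $P\in\mathcal P_T$, any two entries of $v_k^P$ differ by at most $T$. For $P,Q\in\mathcal P_T$, therefore,

$$\Delta(Q\mid P)=\sum_{t<h}(\mu Q^t-\mu P^t)r+(\mu Q^h-\mu P^h)v^P_{H-h}\le h\big(J(Q)-J(P)\big)+3T.$$

Applying this to $\Delta(P_N\mid P_0)>0$ gives part 1. Applying it to each approved launch and summing gives part 2, since $J\in[0,1]$. ∎

## References

Athey, S., Chetty, R., Imbens, G., and Kang, H. (2019). The surrogate index. NBER Working Paper 26463.

Battocchi, K., Dillon, E., Hei, M., Lewis, G., Oprescu, M., and Syrgkanis, V. (2021). Estimating the long-term effects of novel treatments. arXiv:2103.08390.

Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Carathéodory, C. (1909). Untersuchungen über die Grundlagen der Thermodynamik. *Mathematische Annalen* 67.

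Chen, H., Geng, Z., and Jia, J. (2007). Criteria for surrogate end points. *JRSS B* 69.

Chow, W.-L. (1939). Über Systeme von linearen partiellen Differentialgleichungen erster Ordnung. *Mathematische Annalen* 117.

Everson-Stewart, S., and Emerson, S. (2010). Bio-creep in non-inferiority clinical trials. *Statistics in Medicine* 29.

Hulten, C. (1973). Divisia index numbers. *Econometrica* 41.

Kakade, S., and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.

Karwowski, J., et al. (2023). Goodhart's law in reinforcement learning. arXiv:2310.09144.

Krener, A. (1974). A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM Journal on Control* 12.

McKelvey, R. (1976). Intransitivities in multidimensional voting models and some implications for agenda control. *Journal of Economic Theory* 12.

Nagano, T. (1966). Linear differential systems with singularities and an application to transitive Lie algebras. *Journal of the Mathematical Society of Japan* 18.

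Nam, H., Nie, A., Gao, G., Syrgkanis, V., and Brunskill, E. (2024). Predicting long term sequential policy value using softer surrogates. arXiv:2412.20638.

Nota, C., and Thomas, P. (2020). Is the policy gradient a gradient? *AAMAS*. arXiv:1906.07073.

Prentice, R. (1989). Surrogate endpoints in clinical trials: definition and operational criteria. *Statistics in Medicine* 8.

Schofield, N. (1978). Instability of simple dynamic games. *Review of Economic Studies* 45.

Sigerson, L., et al. (2026). Evaluating for the long term: learnings from industry. arXiv:2608.08043.

Skalse, J., Howe, N., Krasheninnikov, D., and Krueger, D. (2022). Defining and characterizing reward hacking. *NeurIPS*.

Tran, A., Bibaut, A., and Kallus, N. (2024). Inferring the long-term causal effects of long-term treatments from short-term experiments. *ICML*. arXiv:2311.08527.

VanderWeele, T. (2013). Surrogate measures and consistent surrogates. *Biometrics* 69.

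Zhang, V., et al. (2023). Evaluating the surrogate index as a decision-making tool using 200 A/B tests at Netflix. arXiv:2311.11922.
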